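# Lagrangian Multipliers, Saddle Points, and Duality for Set-Valued Maps That Are Convexlike Outside a Cone of Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the Lagrange multiplier theorem of Li and Chen to set-valued vector problems whose convexity may fail along a cone of directions controlled by $k$ equality constraints. Let $Y$ be the objective space and let $k\le\dim Y-2$. If the convexity defect is of smaller than first order, then, under their constraint qualification and an interior point or finite dimension assumption, every weak minimizer has a continuous linear multiplier of rank at most $k+1$. At efficient points of problems with compact image and closed constraint cone, no bound on the defect is needed, and a multiplier exists if and only if the problem is calm. For proper minimizers and finite dimensional $Y$, the first result holds with $k\le\dim Y-1$. Both dimension bounds and the rank bound are sharp. Saddle point and duality theorems follow.

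## 1. INTRODUCTION

A Lagrange multiplier for a vector optimization problem is a linear operator from the constraint space into the objective space. For set-valued maps, such operators were obtained by Corley [5] under cone-convexity. Li and Chen [13] admitted equality constraints and required only a convexlike condition on the image of the problem. Their Theorem 3 states that, under a constraint qualification, the weak minimizers are exactly the feasible points that have a multiplier.

The convexity assumption has since been weakened several times. Yang, Yang, and Chen [20] used generalized subconvexlike maps, Yang, Li, and Wang [19] nearly subconvexlike maps, Sach [18] ic-cone-convexlike maps, and Zeng [21] weakened affine constraints. Flores-Bazán, Hadjisavvas, and Vera [8] and Flores-Bazán and Mastroeni [9] gave necessary and sufficient conditions for the underlying scalar alternative and for scalar strong duality. Dinh and Long [6] expressed operator duality through epigraphs of conjugate maps. García-Castaño and Melguizo-Padial [10] treated nonconvex problems by replacing linear operators with convex processes. In integer programming, Dunbar, Sinha, and Schaefer [7] and Brun et al. [2] showed that matrix multipliers can give better bounds than the convex hull relaxation.

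The alternative theorems in this line of work separate the whole image by one linear functional, which yields a multiplier of rank at most one. However far their hypotheses are relaxed, they cannot reach a problem in which every multiplier has higher rank.

Our purpose is to prove a multiplier theorem that covers such problems. In normed spaces, we ask for the convexity condition of [13] only along chords of the image that make an arbitrarily small angle with a subspace of codimension $k$, defined by $k$ equality constraints. The results are as follows.

1. Let $k=0$ or $k\le\dim Y-2$, and let the defect along the other chords be of smaller than first order. Then [13, Theorem 3] holds with the same constraint qualification, and the multiplier has rank at most $k+1$ (Theorem 2). The case $k=0$ is the original theorem, with a necessary correction of its interior point assumption (Remark 2).
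2. For the same $k$, and under a condition weaker than near subconvexlikeness, a multiplier exists if and only if the problem is calm (Theorem 3). For compact images and closed constraint cones, this covers efficient points with no assumption on the other chords (Corollary 1).
3. For the proper versions of these notions and finite dimensional $Y$, Theorems 2 and 3 hold with $k\le\dim Y-1$ (Theorem 4).

Example 1 shows that both dimension bounds and the rank bound are optimal for every finite dimensional ordered space considered here with $\dim Y\ge2$. In particular, the theorems apply to problems that have no scalar multiplier. The gain comes from the equality constraints, and Example 3 shows that this restriction is necessary.

The proof separates only the image points outside the exceptional cone. The remaining points are handled by an operator with values in the kernel of the separating weight. This operator plays the part of the penalty term in an augmented Lagrangian [16], although the Lagrangian stays linear. Section 3 contains the alternative theorem, Section 4 the multiplier theorems and examples, and Sections 5 and 6 the consequences for saddle points and duality.

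## 2. NOTATIONS AND PRELIMINARIES

Let $X_0$ be a nonempty set, and let $Y\neq\{0\}$, $Z$, $W$ be real separated topological vector spaces. Cones contain the origin and need not be convex. Let $C\subset Y$ be a pointed closed convex cone with a fixed point $\theta\in\operatorname{int}C$, and let $D\subset Z$ be a pointed convex cone. Their dual cones are $C^+$ and $D^+$. We write $L(W,Y)$ for the continuous linear operators, and $L_+(Z,Y)$ for those $T\in L(Z,Y)$ with $T(D)\subset C$. For $A\subset Y$, put

$$\operatorname{WMin}[A,C]=\{y\in A: A\cap(y-\operatorname{int}C)=\emptyset\},\qquad \operatorname{WMax}[A,C]=\operatorname{WMin}[A,-C].$$

Let $F,G,H$ be set-valued maps from $X_0$ to $Y,Z,W$ with nonempty values. We study

$$C\text{-}\min F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset,\quad 0\in H(x),\quad x\in X_0. \tag{VP}$$

Its feasible set is denoted by $S$. Put

$$\Omega=\bigcup_{x\in X_0}F(x)\times G(x)\times H(x),\qquad Q=C\times D\times\{0\},\qquad V=\Omega+Q,\qquad e=(\theta,0,0).$$

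We call $\Omega$ the *image*. A triple $(\bar x,\bar y,\bar z)$ is *feasible* if $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)\cap(-D)$, and $0\in H(\bar x)$. For such a triple we always write

$$\bar a=(\bar y,\bar z,0)\in\Omega,\qquad o=(\bar y,0,0).$$

A closed convex cone $C_1$ with $C\subset C_1\ne Y$ is called *admissible*. It is a *dilation* if also $C\setminus\{0\}\subset\operatorname{int}C_1$. For admissible $C_1$, the Gerstewitz function [11]

$$\sigma_{C_1}(y)=\inf\{t\in\mathbb R: t\theta-y\in C_1\}$$

is finite, continuous, sublinear, and $C_1$-monotone. It satisfies

$$\sigma_{C_1}(y)\le0\iff y\in-C_1,\qquad \sigma_{C_1}(y)<0\iff y\in-\operatorname{int}C_1. \tag{1}$$

For a linear functional $\phi$,

$$\phi\le\sigma_{C_1}\iff \phi\in C_1^+\text{ and }\phi(\theta)=1. \tag{2}$$

Moreover, $\|y\|_{C_1}=\max\{\sigma_{C_1}(y),\sigma_{C_1}(-y)\}$ is a continuous seminorm.

**DEFINITION 1.** Let $(\bar x,\bar y,\bar z)$ be feasible and let $C_1$ be admissible.

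(i) The triple is a *$C_1$-weak minimizer* if $\bar y\in\operatorname{WMin}[F(S),C_1]$.

(ii) It is *$C_1$-calm* if there is a continuous seminorm $\pi$ on $Z\times W$ such that
$$\sigma_{C_1}(y-\bar y)+\pi(z+d,w)\ge0\qquad\forall (y,z,w)\in\Omega,\ \forall d\in D.$$

(iii) A pair $(T,M)\in L_+(Z,Y)\times L(W,Y)$ is a *$C_1$-multiplier* for the triple if $T\bar z=0$ and
$$y+Tz+Mw-\bar y\notin-\operatorname{int}C_1\qquad\forall(y,z,w)\in\Omega. \tag{3}$$
Its *rank* is the rank of the operator $(z,w)\mapsto Tz+Mw$.

We omit the prefix when $C_1=C$. We say *proper minimizer*, *properly calm*, and *proper multiplier* when the property holds for some dilation $C_1$.

For $C_1=C$, condition (iii) is the conclusion (11)–(12) of [13, Theorem 3]. Properness is in the sense of Henig [12]. Condition (ii) is a global form of calmness, or exact penalization [3, 4].

**PROPOSITION 1.** *A feasible triple with a $C_1$-multiplier is $C_1$-calm, and a $C_1$-calm triple is a $C_1$-weak minimizer.*

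*Proof.* Given $(T,M)$, put $\pi(z,w)=\|Tz+Mw\|_{C_1}$. For $(y,z,w)\in\Omega$ and $d\in D$ we have $Td\in C_1$, so
$$0\le\sigma_{C_1}(y-\bar y+T(z+d)+Mw)\le\sigma_{C_1}(y-\bar y)+\pi(z+d,w).$$
For the second assertion, take $d=-z$ when $z\in-D$ and $w=0$. ∎

We shall use the Mazur–Orlicz theorem [15] in the following form. *If $f$ is a sublinear function on a real vector space and $A$ is a nonempty convex subset, then some linear $\ell\le f$ satisfies $\inf_A\ell=\inf_Af$.*

## 3. ASSUMPTIONS, QUALIFICATIONS, AND AN ALTERNATIVE THEOREM

Fix an integer $k\ge0$ and a continuous linear map $P:W\to\mathbb R^k$. For $a=(y,z,w)$ write $Pa=Pw$. The Euclidean norm is denoted by $|\cdot|$.

**DEFINITION 2.** An *exceptional cone of order $k$* is a closed cone $K\subset Y\times Z\times W$ such that $\{a\in K:|Pa|\le1\}$ is bounded.

A bounded set contains no ray, so $K\cap\ker P=\{0\}$. By homogeneity, each continuous seminorm $\nu$ admits a constant $L>0$ with

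$$\nu(a)\le L|Pa|\qquad\forall a\in K. \tag{4}$$

For $k=0$ we have $K=\{0\}$. In normed spaces the model case is $K=\{a:|Pa|\ge\delta\|a\|\}$, with $\delta>0$ arbitrarily small. From now on, $K$ is an exceptional cone of order $k$.

**DEFINITION 3.** A pair $a_1,a_2\in\Omega$ has *defect at most* $r\ge0$ if
$$\lambda a_1+(1-\lambda)a_2+\big(\lambda(1-\lambda)r+\varepsilon\big)e\in V\qquad\forall\lambda\in(0,1),\ \forall\varepsilon>0.$$

Assumption (A1) of [13] says that every pair has defect $0$. We use the following assumptions on the problem.

**(B1)** *Directional Convexity Assumption.* Every pair with $a_1-a_2\notin K$ has defect $0$.

**(B2)** *Small Defect Assumption.* There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)/t\to0$ as $t\downarrow0$, such that every pair has defect at most $\omega(|Pa_1-Pa_2|)$.

**(B3)** *Interior Point or Finite Dimension Assumption.* Either $\operatorname{int}V\ne\emptyset$, or $Z$ and $W$ are finite dimensional.

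**(CQ1)** For each nonzero $(\psi,\xi)\in D^+\times W^*$, some $(y,z,w)\in\Omega$ satisfies $\psi(z)+\xi(w)<0$.

Two further assumptions refer to a given feasible triple. Put
$$\Omega_K=\{\bar a\}\cup\big(\Omega\setminus(\bar a+K)\big).$$

**(B4)** *Strictness Assumption.* Each neighbourhood $U$ of $\bar a$ admits a neighbourhood $U'$ of $\bar a$ with $\Omega\cap(U'-Q)\subset U$.

**(B5)** *Near Convexity Assumption.* $\operatorname{conv}\Omega_K-o\subset\operatorname{cl}\operatorname{cone}(V-o)$, where $\operatorname{cone}A=\bigcup_{t\ge0}tA$.

*Remark 1.* Assumption (A1) implies (B1) and (B2) with $k=0$ and $\omega=0$, and (CQ1) is the weakest of the qualifications in [13]. If $(F-\bar y,G,H)$ is nearly subconvexlike [19], that is, if $\operatorname{cl}\operatorname{cone}(V-o)$ is convex, then (B5) holds with $k=0$. Convexity along a prescribed set of directions is studied in another context in [14]. Assumption (B2) is a form of paraconvexity [17], and (B4) is strict minimality in the sense of [1].

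*Remark 2.* In place of $\operatorname{int}V\neq\emptyset$, the paper [13] assumes $\operatorname{int}D\ne\emptyset$ and $\operatorname{int}H(X_0)\ne\emptyset$. This is not sufficient. Let $X_0=W$ be an infinite dimensional Banach space, $Y=Z=\mathbb R$, and $C=D=\mathbb R_+$. Let $F$ be a discontinuous linear functional, $G\equiv-1$, and $H(x)=x$. All hypotheses of [13, Theorem 3] hold, and $0$ is the only feasible point. A multiplier would make the linear functional $F+M$ bounded below, so $F=-M$ would be continuous.

The next proposition gives a class of nonconvex problems that satisfy our assumptions.

**PROPOSITION 2.** *Let $Y,Z,W$ be finite dimensional, let $X_0\subset\mathbb R^n$ be compact and convex, and let the maps be single-valued. Suppose that $F$ is $C^2$ near $X_0$, $G$ is Lipschitz and $D$-convex, and $H$ is affine with linear part $H'$. If*
$$F''(x)[h,h]\in\operatorname{int}C\qquad\forall x\in X_0,\ \forall h\in\ker(PH')\setminus\{0\},$$
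*then* (B1) *and* (B2) *hold for some exceptional cone of order $k$.*

*Proof.* By compactness, there is $\delta>0$ such that $F''(x)[h,h]\in C$ whenever $x\in X_0$ and $|PH'h|\le\delta|h|$. Since $F''$ is bounded on $X_0$, there is then $\rho\ge0$ with
$$F''(x)[h,h]+2\rho|PH'h|^2\theta\in C\qquad\forall x\in X_0,\ \forall h.$$
Let $a_i$ be the image of $x_i$, and put $h=x_1-x_2$. The map $t\mapsto F(x_2+th)+\rho|PH'h|^2t^2\theta$ is $C$-convex on $[0,1]$. Comparing with the image of $\lambda x_1+(1-\lambda)x_2$ gives (B2) with $\omega(t)=\rho t^2$.

Let $L>0$ be a Lipschitz constant of $(F,G,H)$, and put $K=\{a:L|Pa|\ge\delta\|a\|\}$. If $a_1-a_2\notin K$, then $|PH'h|<\delta|h|$. Thus $F$ is $C$-convex on the segment $[x_1,x_2]$, and the pair has defect $0$. ∎

We now show that the image points outside $\bar a+K$ can be convexified, even though the chords joining them may be exceptional. Under (B2), put
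$$\Omega_{K,\omega}=\Omega_K\cup\{a+\omega(|Pa|)e:a\in\Omega\}.$$

**PROPOSITION 3.** *Let $(\bar x,\bar y,\bar z)$ be feasible and let* (B1) *hold. Suppose that either*

(i) (B2) *holds and $b\in\operatorname{conv}\Omega_{K,\omega}$, or*

(ii) (B4) *holds and $b\in\operatorname{conv}\Omega_K$.*

*Then for each $\varepsilon>0$ there is $s>0$ with*
$$o+s(b+\varepsilon e-o)\in V. \tag{5}$$
*In particular,* (B1) *together with either* (B2) *or* (B4) *implies* (B5).

*Proof.* It suffices to find $s\in(0,1)$ with
$$(1-s)\bar a+sb+s\varepsilon e\in V, \tag{6}$$
because adding $(0,-(1-s)\bar z,0)\in Q$ gives (5). The last assertion follows from (5) by letting $\varepsilon\downarrow0$.

(i) Every $b'\in\Omega_{K,\omega}$ satisfies
$$(1-s)\bar a+sb'+\eta e\in V\qquad\forall s\in(0,1),\ \forall\eta>0. \tag{7}$$
This is clear for $b'=\bar a$. It follows from (B1) for the other points of $\Omega_K$, and from (B2) and $P\bar a=0$ for $b'=a+\omega(|Pa|)e$.

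Write $b$ as a convex combination of $b_1,\dots,b_r\in\Omega_{K,\omega}$. For $s\in(0,1)$ put
$$R=1+\max_i|Pb_i|,\qquad \eta=\omega(2sR)+s^2,\qquad V_s=\{v\in V:|Pv|\le sR\}.$$
Since $P$ vanishes on $Q$, we have $V_s+Q\subset V_s$, and (B2) gives
$$\lambda v_1+(1-\lambda)v_2+\eta e\in V_s\qquad\forall v_1,v_2\in V_s,\ \forall\lambda\in[0,1].$$
By induction, any convex combination of $r$ points of $V_s$, increased by $(r-1)\eta e$, lies in $V_s$.

By (7), the points $(1-s)\bar a+sb_i+\eta e$ belong to $V_s$. Hence $(1-s)\bar a+sb+r\eta e\in V$. For small $s$ we have $r\eta\le s\varepsilon$, and (6) follows.

(ii) The case $b=\bar a$ is trivial. Otherwise write $b$ as a convex combination $\lambda_0\bar a+\sum_{i=1}^r\lambda_ia_i$, where $\lambda_i>0$ and $a_i\in\Omega\setminus(\bar a+K)$ for $i\ge1$. Since $K$ is closed, there is a neighbourhood $U$ of $\bar a$ such that $a_i-q\notin K$ for all $q\in U$ and all $i$. Choose $U'$ by (B4).

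For $0\le j\le r$ define
$$m_j=1-s\sum_{i>j}\lambda_i,\qquad v_j=\frac1{m_j}\Big(m_0\bar a+s\sum_{i=1}^j\lambda_ia_i+\frac{js\varepsilon}{r}e\Big).$$
Each $v_j$ tends to $\bar a$ as $s\downarrow0$. Fix $s\in(0,1)$ so that all $v_j$ lie in $U'$.

We claim that all $v_j$ lie in $V$. This is true for $v_0=\bar a$. Suppose that $v_{j-1}\in q+Q$ with $q\in\Omega$. Then $q\in\Omega\cap(U'-Q)\subset U$, so the pair $a_j,q$ has defect $0$. With $\lambda=s\lambda_j/m_j\in(0,1)$ we obtain
$$v_j=\lambda a_j+(1-\lambda)v_{j-1}+\frac{s\varepsilon}{rm_j}e\ \in\ \lambda a_j+(1-\lambda)q+\frac{s\varepsilon}{rm_j}e+Q\ \subset\ V.$$
This proves the claim, and $v_r\in V$ is (6). ∎

For a feasible triple and an admissible cone $C_1$, consider two systems.

*System 1.* There is $(y,z,w)\in\Omega$ with $y-\bar y\in-\operatorname{int}C_1$, $z\in-D$, and $w=0$.

*System 2.* There is a nonzero $(\phi,\psi,\xi)\in C_1^+\times D^+\times W^*$ with
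$$\phi(y-\bar y)+\psi(z)+\xi(w)\ge0\qquad\forall(y,z,w)\in\Omega_{K,\omega}.$$

**PROPOSITION 4** (Alternative Theorem). *Let* (B1), (B2), *and* (B3) *hold.*

(i) *At least one of the two systems is solvable.*

(ii) *A solution of System 2 with $\phi\ne0$ excludes a solution of System 1.*

*Proof.* (i) Suppose that System 1 is not solvable. Consider the convex set
$$A=\operatorname{conv}\Omega_{K,\omega}+\big(\operatorname{int}C_1\times D\times\{0\}\big).$$
If $o\in A$, then some $b=(y,z,0)\in\operatorname{conv}\Omega_{K,\omega}$ has $z\in-D$ and $y+\varepsilon\theta-\bar y\in-\operatorname{int}C_1$ for a small $\varepsilon>0$. By (5), for some $s>0$ and $a\in\Omega$,
$$\big(\bar y+s(y+\varepsilon\theta-\bar y),\,sz,\,0\big)\in a+Q.$$
Then $a$ solves System 1, a contradiction. Hence $o\notin A$.

We seek a nonzero continuous linear $\ell=(\phi,\psi,\xi)$ that is nonnegative on $A-o$. The separation theorem supplies one whenever $\operatorname{int}A\ne\emptyset$.

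If $\operatorname{int}V\ne\emptyset$, take a nonempty open $O\subset V$ on which $|P\cdot|$ is bounded by some $R$. Then $O+(\omega(R)+1)e\subset A$, so $\operatorname{int}A\neq\emptyset$.

If $Z$ and $W$ are finite dimensional, let $A'$ be the projection of $A$ onto $Z\times W$. When $0\notin\operatorname{int}A'$, some nonzero $(\psi,\xi)$ is nonnegative on $A'$, and we take $\phi=0$. When $0\in\operatorname{int}A'$, choose finitely many $(y_i,z_i,w_i)\in A$ such that $B=\operatorname{conv}\{(z_i,w_i)\}$ is a neighbourhood of $0$. Choose $t$ with $t\theta-y_i\in C_1$ for all $i$. Then $(t\theta+\operatorname{int}C_1)\times B\subset A$, so again $\operatorname{int}A\ne\emptyset$.

Thus $\ell$ exists in all cases. For $b\in\Omega_{K,\omega}$, $c\in\operatorname{int}C_1$, $d\in D$, and $t>0$,
$$\ell(b-o)+t\big(\phi(c)+\psi(d)\big)\ge0.$$
Letting $t\downarrow0$ gives the inequality of System 2. Letting $t\to\infty$ gives $\phi(c)+\psi(d)\ge0$, whence $\phi\in C_1^+$ and $\psi\in D^+$.

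(ii) A solution $a$ of System 1 has $a\ne\bar a$ and $P(a-\bar a)=0$, so $a\in\Omega_K$. If $\phi\neq0$, it violates the inequality of System 2. ∎

## 4. LAGRANGE MULTIPLIERS

We first obtain scalar multipliers that are valid outside the exceptional cone.

**THEOREM 1** (Intrinsic Multiplier Theorem). *Let $(\bar x,\bar y,\bar z)$ be feasible and let $C_1$ be admissible. Suppose that either*

(a) (B1), (B2), (B3), (CQ1) *hold and the triple is a $C_1$-weak minimizer, or*

(b) (B5) *holds and the triple is $C_1$-calm.*

*Then there is $(\phi,\psi,\xi)\in C_1^+\times D^+\times W^*$ such that*
$$\phi(\theta)=1,\qquad\psi(\bar z)=0,\qquad\phi(y-\bar y)+\psi(z)+\xi(w)\ge0\quad\forall(y,z,w)\in\Omega_K. \tag{8}$$

*Proof.* (a) System 1 is not solvable, so System 2 has a solution by Proposition 4. If $\phi=0$, then $\psi(z)+\xi(w)\ge0$ on all of $\Omega$, contrary to (CQ1). Hence $\phi(\theta)>0$, and we normalize.

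(b) Let $\pi$ be as in Definition 1, and put
$$f(y,z,w)=\sigma_{C_1}(y)+\inf_{d\in D}\pi(z+d,w).$$
This function is sublinear and $Q$-monotone. It is continuous because a continuous seminorm majorizes it. Calmness says that $f\ge0$ on $\Omega-o$. Therefore $f\ge0$ on $\operatorname{cl}\operatorname{cone}(V-o)$, and by (B5) on $\operatorname{conv}\Omega_K-o$.

The Mazur–Orlicz theorem gives a linear $\ell=(\phi,\psi,\xi)\le f$ that is nonnegative on $\Omega_K-o$. It is continuous since $f$ is. By (2), $\phi\in C_1^+$ and $\phi(\theta)=1$. For $d\in D$ we have $\psi(-d)\le f(0,-d,0)=0$, so $\psi\in D^+$.

In both cases, the inequality at $\bar a$ gives $\psi(\bar z)\ge0$. Since $\bar z\in-D$, equality holds. ∎

The inequality in (8) may fail on $\bar a+K$. The next step deals with those points, and it uses no convexity.

**PROPOSITION 5.** *Let $C_2$ be admissible, and let $(\phi,\psi,\xi)\in C_2^+\times D^+\times W^*$ satisfy* (8). *Suppose that $\ker\phi$ contains a $k$-dimensional subspace $E$ with $E\cap C_2=\{0\}$. Then, for some linear $N:\mathbb R^k\to E$, the operators*
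$$Tz=\psi(z)\theta,\qquad Mw=\xi(w)\theta+NPw \tag{9}$$
*form a $C_2$-multiplier of rank at most $k+1$.*

*Proof.* Write $\sigma=\sigma_{C_2}$. Let $L$ be a constant in (4) for the continuous seminorm
$$\nu(y,z,w)=\|y+(\psi(z)+\xi(w))\theta\|_{C_2}.$$
By (1), $\sigma>0$ on $E\setminus\{0\}$. By compactness of the unit sphere, a sufficiently large multiple $N$ of any isomorphism $\mathbb R^k\to E$ satisfies
$$\sigma(Nu)\ge L|u|\qquad\forall u\in\mathbb R^k.$$
The operators (9) are continuous and take values in $\mathbb R\theta+E$. Also $T(D)\subset C$ and $T\bar z=0$.

Let $a=(y,z,w)\in\Omega$, and put $v=y-\bar y+(\psi(z)+\xi(w))\theta$. By (1), condition (3) amounts to $\sigma(v+NPw)\ge0$.

If $a-\bar a\notin K$, then (2), (8), and $\phi\circ N=0$ give
$$\sigma(v+NPw)\ge\phi(v+NPw)=\phi(v)\ge0.$$

If $a-\bar a\in K$, then $\psi(\bar z)=0$ gives $\sigma(-v)\le\nu(a-\bar a)\le L|Pw|$. Hence
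$$\sigma(v+NPw)\ge\sigma(NPw)-\sigma(-v)\ge0.\qquad∎$$

**THEOREM 2** (Lagrange Multiplier Theorem). *Let $k=0$ or $k\le\dim Y-2$, where $\dim Y$ may be infinite. Assume* (B1), (B2), (B3), *and* (CQ1). *Then a feasible triple is a weak minimizer of* (VP) *if and only if it has a multiplier. The multiplier can be taken of the form* (9), *with rank at most $k+1$.*

*Proof.* ($\Leftarrow$) This follows from Proposition 1.

($\Rightarrow$) Theorem 1(a), with $C_1=C$, gives $(\phi,\psi,\xi)$ satisfying (8). It remains to find the subspace $E$ required by Proposition 5 with $C_2=C$.

If $k=0$, take $E=\{0\}$. Otherwise choose a subspace $Y_0\subset Y$ of dimension $k+2$. The cone $C\cap Y_0$ is closed, convex, and pointed, so some linear functional $\phi_0$ on $Y_0$ is positive at all its nonzero points. The space $Y_0\cap\ker\phi\cap\ker\phi_0$ has dimension at least $k$ and meets $C$ only at $0$. Take $E$ inside it. ∎

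If weak minimality is replaced by calmness, which is necessary by Proposition 1, then (B3) and (CQ1) can be dropped and the convexity assumption can be weakened further.

**THEOREM 3.** *Let $k=0$ or $k\le\dim Y-2$. Let a feasible triple satisfy* (B5), *as is the case under* (B1) *together with* (B2) *or* (B4). *Then the following are equivalent:*

(i) *the triple is calm;*

(ii) *it has a multiplier;*

(iii) *it has a multiplier of the form* (9), *with rank at most $k+1$.*

*Proof.* Clearly (iii) implies (ii), and (ii) implies (i) by Proposition 1. If (i) holds, apply Theorem 1(b), choose $E$ as in the proof of Theorem 2, and use Proposition 5. ∎

**COROLLARY 1.** *Let $k=0$ or $k\le\dim Y-2$. Assume* (B1), *and let $\Omega$ be compact and $D$ closed. Let $(\bar x,\bar y,\bar z)$ be feasible and efficient, that is, $F(S)\cap(\bar y-C)=\{\bar y\}$. Then statements* (i)–(iii) *of Theorem 3 are equivalent.*

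*Proof.* Only (i) $\Rightarrow$ (iii) needs proof. The cone $Q$ is closed, convex, and pointed. By compactness and Zorn's lemma, $\Omega\cap(\bar a-Q)$ contains a $Q$-minimal point $a^*$ of $\Omega$. By efficiency, $a^*=(\bar y,z^*,0)$ with $z^*\in-D$. So $a^*$ comes from a feasible triple $(x^*,\bar y,z^*)$. This triple is calm, because calmness depends only on $\bar y$.

It also satisfies (B4). Otherwise there are an open $U\ni a^*$ and nets $q_\alpha\in\Omega\setminus U$ and $b_\alpha\to a^*$ with $b_\alpha-q_\alpha\in Q$. A cluster point $q$ of $(q_\alpha)$ then lies in $\Omega\setminus U$ and satisfies $a^*-q\in Q$, contradicting minimality.

Theorem 3 now gives operators (9) satisfying (3). Evaluating (3) at $\bar a$ gives $\psi(\bar z)\ge0$, so $T\bar z=0$. Thus they form a multiplier for the original triple. ∎

Properness allows one more exceptional direction.

**THEOREM 4.** *Let $Y$ be finite dimensional. Theorems 2 and 3 hold for all $k\le\dim Y-1$ if "weak minimizer," "calm," and "multiplier" are replaced by "proper minimizer," "properly calm," and "proper multiplier."*

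*Proof.* By Proposition 1, only the existence of the multiplier needs proof. Apply Theorem 1 with the given dilation $C_1$. The resulting $\phi$ is positive on $\operatorname{int}C_1\supset C\setminus\{0\}$. So, for a norm on $Y$ and some $\eta>0$, we have $\phi(y)\ge2\eta\|y\|$ on $C$.

The cone $C_2=\{y:\phi(y)\ge\eta\|y\|\}$ is a dilation, $\phi\in C_2^+$, and $C_2\cap\ker\phi=\{0\}$. Since $\dim\ker\phi\ge k$, Proposition 5 applies. ∎

We now examine the sharpness of these results. In Examples 1–3, $(Y,C)$ is arbitrary with $2\le m=\dim Y<\infty$. We take $\phi\in C^+$ with $\phi(\theta)=1$, and give $Y_\phi=\ker\phi$ a Euclidean norm. In all four examples $D=\mathbb R_+$ when $Z=\mathbb R$, and the triple considered is the origin.

**EXAMPLE 1** (The rank and dimension bounds). Let $k\ge1$. Let $X_0$ consist of the points $(v,t,u)\in Y_\phi\times\mathbb R\times\mathbb R^k$ with $|v|,|t|,|u|\le1$, and put
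$$F=v+(t+t^2+|v|^2-|u|^2)\theta,\qquad G=-t,\qquad H=u.$$
Let $P$ be the identity. Proposition 2 gives (B1) and (B2), and (B3) and (CQ1) are clear.

The origin is the unique minimizer of $\phi\circ F$ on $S$, so it is efficient. It is calm, since
$$\sigma_C(F)\ge\phi(F)\ge t-|u|\ge-|G+d|-|H|\qquad\forall d\ge0.$$
If $\phi>0$ on $C\setminus\{0\}$, it is properly calm, with dilation $\{\phi\ge0\}$.

Suppose that $(T,M)$ is a multiplier. Write $T1=\tau\theta+v_1$ and $Mu=\xi(u)\theta+Nu$, with $v_1,Nu\in Y_\phi$. For small $(t,u)$, take $v=tv_1-Nu$ in (3). This gives
$$(1-\tau)t+\xi(u)+t^2+|tv_1-Nu|^2-|u|^2\ge0.$$
Hence $\tau=1$, $\xi=0$, and $|Nu|\ge|u|$. There are three consequences.

(a) Every multiplier has rank exactly $k+1$, so the rank bound is optimal. In particular, no scalar inequality of the form (8) holds on all of $\Omega$, since it would produce a multiplier of rank at most one. Theorem 2 nevertheless gives a multiplier when $k\le m-2$.

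(b) If $k=m$, no multiplier exists, because $N:\mathbb R^k\to Y_\phi$ cannot be injective. Taking $\phi>0$ on $C\setminus\{0\}$ shows that Theorem 4 fails for $k=\dim Y$.

(c) Let $k=m-1$, and let $\phi$ support $C$ at a nonzero boundary point $c$. Then $N$ maps onto $Y_\phi$, so $Nu\in-\mathbb R_+c$ for some small $u\ne0$. At $(0,0,u)$, the Lagrangian equals $Nu-|u|^2\theta\in-\operatorname{int}C$, contradicting (3). Thus Theorems 2 and 3 and Corollary 1 fail for $k=\dim Y-1$.

**EXAMPLE 2** (Convexity along $\ker P$ alone is insufficient). Let $Z=\{0\}$ and $W=\mathbb R$, with $P$ the identity. For $v\in Y_\phi$ and $|v|,|u|\le1$, put $F=v-u^2\theta$ and $H=u$.

Assumptions (B2), with $\omega(t)=t^2$, (B3), and (CQ1) hold. All pairs with $Pa_1=Pa_2$ have defect $0$, and the origin is calm. Yet for any $M$, with $M1=\xi\theta+v_1$ and $v_1\in Y_\phi$, the Lagrangian at $v=-uv_1$ is $(\xi u-u^2)\theta$. This lies in $-\operatorname{int}C$ for a suitable small $u$. No multiplier exists, however large $m$ is.

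**EXAMPLE 3** ($P$ cannot act on the inequality constraints). Let $\phi>0$ on $C\setminus\{0\}$. The set $\{v_1\in Y_\phi:\theta+v_1\in C\}$ is bounded, so we may choose $\eta>0$ with $\eta|v_1|^2<1$ on it. Let $W=\{0\}$. For $v\in Y_\phi$ and $|v|,|t|\le1$, put
$$F=v+(t-t^2+\eta|v|^2)\theta,\qquad G=-t.$$
The origin is a proper minimizer, and (B3) and (CQ1) hold.

Each pair has defect at most $|z_1-z_2|^2$. The defect is $0$ unless the increments satisfy $\eta|\Delta v|^2<|\Delta t|^2$, and in that case $\|a_1-a_2\|\le L|z_1-z_2|$ for a fixed $L$. So (B1) and (B2) would hold with $k=1$ if $Pa=z$ were allowed.

Suppose that $T1=\tau\theta+v_1\in C$, with $v_1\in Y_\phi$, defines a multiplier. Taking $v=tv_1$ gives
$$(1-\tau)t+(\eta|v_1|^2-1)t^2\ge0$$
for all small $t$. Hence $\tau=1$ and $\eta|v_1|^2\ge1$, contrary to the choice of $\eta$.

**EXAMPLE 4** (The order of the defect). Let $m\ge3$, $Y=\mathbb R^m$, $C=\mathbb R^m_+$, $\theta=(1,\dots,1)$, and $c=(0,1,\dots,1)$. Let $Z=\{0\}$, $X_0=[-1,1]$, and $H(u)=\{u\}$, with $P$ the identity. Put
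$$F(0)=\{0,-c\},\qquad F(u)=\{-c-|u|\theta\}\quad(u\ne0).$$
Pairs containing the origin have defect $0$. All other pairs have their difference in $K=\{(y,0,w):\|y\|_\infty\le|w|\}$, and their defect is at most $2|u_1-u_2|$. Thus (B1) holds with $k=1$, as do (B3) and (CQ1).

The origin is calm, since $\sigma_C(-c-|u|\theta)=-|u|$. For any $M$, choose a small $u\ne0$ such that the first coordinate of $Mu$ is nonpositive. Then $-c-|u|\theta+Mu\in-\operatorname{int}C$, so no multiplier exists. Hence $\omega(t)=o(t)$ cannot be relaxed to $\omega(t)=O(t)$ in Theorem 2, and efficiency cannot be relaxed to weak efficiency in Corollary 1.

## 5. WEAK SADDLE POINTS

Put $\mathcal M=L_+(Z,Y)\times L(W,Y)$ and
$$\mathcal L(x,T,M)=F(x)+T[G(x)]+M[H(x)].$$
As in [13], $(\bar x,\bar T,\bar M)\in X_0\times\mathcal M$ is a *weak saddle point* if some element of $\mathcal L(\bar x,\bar T,\bar M)$ belongs to
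$$\operatorname{WMin}\Big[\bigcup_{x\in X_0}\mathcal L(x,\bar T,\bar M),C\Big]\cap\operatorname{WMax}\Big[\bigcup_{(T,M)\in\mathcal M}\mathcal L(\bar x,T,M),C\Big].$$
The existence part of [13, Theorem 4] extends as follows.

**THEOREM 5.** *Let $(\bar x,\bar y,\bar z)$ be a weak minimizer under the assumptions of Theorem 2, or a calm triple under those of Theorem 3. Suppose that $G(\bar x)\subset-D$, $H(\bar x)=\{0\}$, and $\bar y\in\operatorname{WMax}[F(\bar x),C]$. Then $(\bar x,\bar T,\bar M)$ is a weak saddle point for some $(\bar T,\bar M)\in\mathcal M$ of rank at most $k+1$ with $\bar T\bar z=0$.*

*Proof.* Take the multiplier given by Theorem 2 or 3. Then $\bar y\in\mathcal L(\bar x,\bar T,\bar M)$, and (3) is the required weak minimality. For every $(T,M)\in\mathcal M$ we have $\mathcal L(\bar x,T,M)\subset F(\bar x)-C$. This set misses $\bar y+\operatorname{int}C$, which gives the weak maximality. ∎

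## 6. DUALITY

The dual problem of [13] seeks the weakly maximal points of
$$\Delta=\bigcup_{(T,M)\in\mathcal M}\Phi(T,M),\qquad\text{where}\quad \Phi(T,M)=\operatorname{WMin}\Big[\bigcup_{x\in X_0}\mathcal L(x,T,M),C\Big].$$

**THEOREM 6** (Strong Duality). *Under the assumptions of Theorem 2,*
$$\operatorname{WMin}[F(S),C]=F(S)\cap\operatorname{WMax}[\Delta,C].$$
*Each point of this set lies in $\Phi(T,M)$ for some $(T,M)\in\mathcal M$ of rank at most $k+1$.*

*Proof.* We recall weak duality [13, Theorem 5]: no $y'\in\Phi(T,M)$ and $y\in F(S)$ satisfy $y'-y\in\operatorname{int}C$. Indeed, for a feasible triple $(x,y,z)$, the point $y+Tz\in\mathcal L(x,T,M)$ would then lie in $y'-\operatorname{int}C$.

Consequently, every point of $F(S)\cap\Delta$ is weakly minimal in $F(S)$ and weakly maximal in $\Delta$. By Theorem 2, every $\bar y\in\operatorname{WMin}[F(S),C]$ lies in $\Phi(T,M)\subset\Delta$ for a multiplier of rank at most $k+1$. Both assertions follow. ∎
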